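\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Proper Online Bandit Multiclass Learning Requires\\ $\Omega(\sqrt{T\ln T})$ Regret for Every Convex Margin Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beygelzimer, Orabona and Zhang obtained $\tilde O(\sqrt T)$ bounds for bandit multiclass learning using losses $\ell_\eta$ that range from the hinge loss ($\eta=0$) to the squared hinge loss ($\eta=1$). We show that, for proper learners, neither the rate nor the choice of loss can be improved. With $k\ge3$ classes, dimension $d$ and competitors of norm $B$, the minimax regret in $\ell_\eta$ is $\Theta\big(k\sqrt{(1/\eta+\eta B^2)\,dT\ln T}\big)$ for large $T$. Every convex function of the margin that dominates the 0-1 loss and vanishes at margin one forces regret $\Omega(k\sqrt{BdT\ln T})$, so $\ell_{1/B}$ is optimal among them. For the hinge loss the minimax regret grows as $T^{2/3}$. We also show that the $\frac k\eta\sqrt{dT\ln T}$ mistake bound of their algorithm is tight, and that the factor $1/\eta$ is the price that algorithms of its type pay for handling all $\eta$ at once. The lower bounds use no computational assumption.
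\end{abstract}

\section{Introduction}
In bandit multiclass learning, a learner sees an instance $x_t\in\R^d$, guesses one of $k$ labels, and is told only whether the guess was right. It is compared with the best linear predictor of norm at most $B$, as measured by a convex surrogate loss. The comparison takes two forms. A \emph{regret} bound charges the surrogate loss to both sides. A \emph{relative mistake bound}, which is weaker, charges the learner only for its mistakes.

The Banditron of \citet{KST08} has a bound of order $T^{2/3}$ for the hinge loss, and \citet{AR09} asked for an efficient algorithm with $\sqrt T$ regret for some reasonable loss. The Newtron of \citet{HK11} has this regret for the logistic loss when $B$ is at most a small multiple of $\ln T$. \citet{BOZ17}, henceforth BOZ, turned to a family of losses $\ell_\eta$. Their Second Order Banditron Algorithm (SOBA) has a relative mistake bound of order $\frac k\eta\sqrt{dT\ln T}$, simultaneously for all $\eta$ up to about $1/B$. Their Appendix~E obtains $k\sqrt{dT\ln T/\eta}$ for a single such $\eta$ by regret minimization. All these learners are \emph{proper}: they fix a weight matrix before seeing the instance.

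Later work improved the relative mistake bounds, through improper logistic regression \citep{FKLMS18,AKZ22} or by randomizing according to the margin \citep{H20}. The second approach gives $O(kB\sqrt T)$ even for the hinge loss.

Less is known about lower bounds. Those of \citet{DH13} and \citet{ECKMM24} concern the 0-1 loss. \citet{HFC21} prove an $\Omega(\sqrt T)$ bound against a surrogate, but for a different feedback graph, and \citet{STSY25} note that it does not carry over to bandit feedback. \citet{BPSTWZ19} give a mistake lower bound for algorithms that ignore the rounds in which they err. It uses separable data, where $\eta$ plays no role. The closest work to ours is the full-information $\Omega(\sqrt{BT})$ bound of \citet{HKL14} for proper logistic regression, whose geometry we borrow.

Here we ask whether a better algorithm, or a better loss, could improve the bounds of BOZ. We determine the minimax regret of proper learners for $\ell_\eta$, including the logarithm and the transition to $T^{2/3}$ as $\eta\to0$ (Theorem~\ref{thm:eta}). In particular, no proper learner, efficient or not, has $\sqrt T$ regret in the hinge loss. We then show that no convex margin loss does better than $\ell_{1/B}$ (Theorem~\ref{thm:all}), and that the mistake bound of SOBA is tight (Theorem~\ref{thm:soba}). Appendix~\ref{app:newtron} shows that the restriction on $B$ in Newtron is also necessary.

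\section{Definitions and Settings}
The rows of $W\in\R^{k\times d}$ are $w_1,\dots,w_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For $\theta\in\R^n$ we use the averages $|\theta|_1=\frac1n\sum_c|\theta_c|$ and $|\theta|_2^2=\frac1n\sum_c\theta_c^2$. Examples $(x_t,y_t)$ satisfy $\|x_t\|\le1$ and $y_t\in[k]$. They are fixed in advance, except in Section~\ref{sec:soba}.

\medskip\noindent For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item The learner chooses $W_t\in\R^{k\times d}$, possibly at random and with no constraint on its norm.
\item It receives $x_t$, chooses any distribution $p_t$ on $[k]$, and predicts $\tilde y_t\sim p_t$.
\item It observes $\one[\tilde y_t\ne y_t]$.
\end{enumerate}
For a nonnegative loss $\ell$, the minimax regret is
\[
R_T(\ell,B)=\inf_{\text{learner}}\ \sup_{\text{examples}}\ \Big\{\E\sum_{t=1}^T\max\big\{\ell(W_t,(x_t,y_t)),\,1-p_{t,y_t}\big\}-\min_{\|U\|_F\le B}\sum_{t=1}^T\ell(U,(x_t,y_t))\Big\}.
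\]
The maximum lets one definition cover every way of exploring. Suppose $\ell$ dominates the 0-1 loss. A learner that always predicts a top-scoring label of $W_t$ is charged exactly $\ell(W_t,(x_t,y_t))$. The same holds for a learner that samples from the softmax under the logistic loss. Uniform exploration at rate $\gamma$ adds at most $\gamma$ per round. Our upper bounds use only top-scoring labels.

\section{The Choice of Loss Function}
A \emph{margin loss} is a convex function $\phi:\R\to[0,\infty)$ with $\phi(0)\ge1$ and $\phi(m)=0$ for $m\ge1$. It is nonincreasing, and we identify it with the multiclass loss
\[
\phi(W,(x,y))=\phi\big((Wx)_y-\max_{j\ne y}(Wx)_j\big).
\]
Such a loss dominates the 0-1 loss and vanishes on data separated with margin one. BOZ emphasize the second property when comparing their losses with the logistic loss.

Their family, whose binary version is due to \citet{OCG12}, consists of the margin losses
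\[
\ell_\eta(m)=(1-m)(1-\omega m)\quad\text{for }m\le1,\qquad \omega=\frac{\eta}{2-\eta},\quad 0\le\eta\le1 .
\]
On margins in $[-B,1]$, the largest value of $(\ell_\eta')^2/\ell_\eta''$ is of order $1/\eta+\eta B^2$. A small $\eta$ gives little curvature, and a large $\eta$ gives large gradients. This ratio controls the standard second-order upper bounds. We will show that it also controls the lower bounds, and that no margin loss can bring it below order $B$.

\section{An Adversary for Proper Learners}
Let $k\ge3$ and $d\ge2$. Put $K=\lfloor(k-1)/2\rfloor$ and $n=K(d-1)$, so that $K\asymp k$ and $n\asymp kd$. We call $2K$ of the labels other than $1$ \emph{rivals} and index them by $(a,\sigma)\in[K]\times\{\pm1\}$. Let $e_0,\dots,e_{d-1}$ be the standard basis. A \emph{cell} is a pair $c=(a,i)\in[K]\times[d-1]$.

The adversary has parameters $r\in(0,\frac12]$, $\lambda\ge1$ and $\kappa>0$, a random scale $\tau\in[\frac12,1]$, and rates $0<\rho_t\le\bar\rho:=1/(2+2\kappa)$. It first draws $\theta\in[-r,r]^n$, with one independent coordinate per cell, from the density
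\[
\pi(z)=\frac{15}{16r}\Big(1-\frac{z^2}{r^2}\Big)^2,\qquad\text{for which}\quad\E|\theta_c|=\frac{5r}{16}.
\]
Given $\theta$, the examples are independent. In round $t$ the example is one of the following.
\begin{itemize}\itemsep0pt
\item With probability $\frac12$ it is a \emph{probe} $x=\frac\tau2(e_0+\xi e_i)$, with fresh independent $\tau$, uniform $\xi\in\{\pm1\}$ and uniform $i\in[d-1]$. Its label is $1$ with probability $1-\rho_t$. Otherwise its label is a rival, equal to $(a,\sigma)$ with probability $(1+\sigma\xi\theta_{a,i})/(2K)$.
\item With probability $\kappa\rho_t/2$ it is the \emph{anchor} $(e_0/(2\lambda),1)$.
\item Otherwise it is the \emph{filler} $(e_0,1)$.
\end{itemize}

Label $1$ is always the best guess, but guessing it reveals nothing about $\theta$. The surrogate loss still depends on the scores of the rivals, and their best values depend on $\theta$. So the learner must pay for information, as in the revealing action game \citep{CLS06}. The anchor holds the optimum at a margin of our choice. Two mirrored instances balanced by a short third one are the device of \citet{HKL14}.

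To obtain the logarithm we let $\rho_t$ grow geometrically. Early exploration then says little about later rounds, so the learner has to pay again at each of about $\ln T$ scales.

Let $x$ be a random probe and $j$ a rival label drawn for it as above. Define
\[
F_\theta(W)=\E\,\ell(W,(x,j))+\kappa\,\E\,\ell(W,(x,1))+\kappa\,\ell\big(W,(e_0/(2\lambda),1)\big),
\]
which is affine in $\theta$. We call continuous functions $H,G$ on $[-r,r]^n$ a \emph{bounding pair} if, for every $\theta$,
\begin{itemize}\itemsep0pt
\item $F_\theta(W)\ge H(\theta)$ for all $W$, and
\item some $U$ with $\|U\|_F\le B$ has expected loss at most $\rho_tG(\theta)/2$ in every round $t$.
\end{itemize}
Fix a learner. Let $\hat\theta_t$ be the mean of $\theta$ given the learner's random seed and its observations before round $t$. Let $\epsilon_t$ be the probability that $x_t$ is a probe and $\tilde y_t\ne1$. Let $\mathrm{Reg}$ be its expected regret against this adversary. A lower bound on $\mathrm{Reg}$ for all learners is a lower bound on $R_T$.

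\begin{lemma}\label{lem:reduce}
Let $H,G$ be a bounding pair and $\Delta_t=\E[H(\hat\theta_t)-G(\theta)]$. Then
$2\,\mathrm{Reg}\ge\sum_{t=1}^T(\epsilon_t+\rho_t\Delta_t)$.
\end{lemma}
We prove this at the end of Subsection~\ref{sec:proof}. It leads to our two main results.

\begin{theorem}\label{thm:eta}
Let $k\ge3$, $d\ge2$, $B\ge8$, $0\le\eta\le1/B$ and $T\ge k^3d^2$. Define
\[
\Gamma(D)=\min\Bigg\{(kD)^{1/3}T^{2/3},\ \ k\sqrt{\frac{dT}{\eta}\ln\Big(2+\frac{\eta^3D^2T}{k^4d^3}\Big)}\Bigg\},
\]
where the second term is infinite for $\eta=0$. Then
\[
\Gamma(\min\{B^2,kd\})\ \lesssim\ R_T(\ell_\eta,B)\ \lesssim\ \Gamma(B^2).
\]
\end{theorem}
The two sides agree when $B^2\le kd$. The first term is the rate of the Banditron. For large $T$, the second is the rate in Theorem~7 of BOZ.\footnote{That theorem states a regret bound, but its proof controls only the rounds in which the greedy label is wrong. This suffices for its mistake bound. We therefore prove the upper bounds that we need in Appendix~\ref{app:upper}.}

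\begin{theorem}\label{thm:all}
Let $k\ge3$, $d\ge2$ and $B\ge18$. For every margin loss $\phi$, every $\eta\in(0,1]$ and all sufficiently large $T$,
\[
R_T(\phi,B)\gtrsim k\sqrt{B\,dT\ln T}
\qquad\text{and}\qquad
R_T(\ell_\eta,B)\asymp k\sqrt{\Big(\frac1\eta+\eta B^2\Big)dT\ln T}.
\]
\end{theorem}
The threshold on $T$ may depend on the loss and on $k,d,B$, but the constants are absolute. Thus $\ell_{1/B}$ has the smallest asymptotic regret of any margin loss, up to a constant factor. This value of $\eta$ is, again up to a constant, the largest that BOZ allow.

\subsection{Proof of Theorem~\ref{thm:eta}}\label{sec:proof}
We first bound what can be learned about $\theta$. The first inequality below is that of van Trees \citep[see][]{GL95}.

\begin{lemma}\label{lem:info}
Let $\theta$ have $n$ independent coordinates with density $\pi$. Let $Y$ consist of a random variable independent of $\theta$, followed by finitely many bits. Given $\theta$ and the preceding part of $Y$, suppose that each bit has a mean $q$ that is either free of $\theta$, or an affine function of one coordinate with values in $(0,1)$ and slope $q'$. Suppose that the expected sum of $(q')^2/(q(1-q))$ over the bits of the second kind is at most $nI$. Then $\hat\theta=\E[\theta\mid Y]$ satisfies
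\[
\E|\theta-\hat\theta|_2^2\ge\frac1{10/r^2+I},\qquad \E|\hat\theta|_1\le\frac{r^2}6\sqrt I .
\]
\end{lemma}
\begin{proof}
Let $S_c$ be the derivative in $\theta_c$ of the log-likelihood of the bits. Given $\theta$ it is a sum of martingale differences, so $\E[S_c\mid\theta]=0$ and $\sum_c\E S_c^2\le nI$. Put $P_c=-\pi'(\theta_c)/\pi(\theta_c)=4\theta_c/(r^2-\theta_c^2)$, which has $\E P_c^2=10/r^2$. Since $\pi(\pm r)=0$, integration by parts gives
\[
\E[\partial\psi/\partial\theta_c]=\E[\psi\,(P_c-S_c)]
\]
for every polynomial $\psi$ in $\theta_c$ whose coefficients are bounded functions of $Y$.

With $\psi=\theta_c-\hat\theta_c$, Cauchy--Schwarz gives $1\le\E(\theta_c-\hat\theta_c)^2\cdot(10/r^2+\E S_c^2)$. With $\psi=(r^2-\theta_c^2)\sign\hat\theta_c$, the identity reads $6\,\E[\theta_c\sign\hat\theta_c]=\E[\psi S_c]$, so $6\,\E|\hat\theta_c|\le r^2\sqrt{\E S_c^2}$. Average over $c$ and apply Jensen's inequality.
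\end{proof}

In our game the seed and the instances are independent of $\theta$. The feedback in round $s$ depends on $\theta$ only if a rival is guessed on a probe. That guess is right with probability $q=\rho_s(1\pm\theta_c)/(2K)\in[\rho_s/(4K),\frac12]$ for one cell $c$, so $(q')^2/(q(1-q))\le2\rho_s/K$. Hence Lemma~\ref{lem:info} applies to $\hat\theta_t$ with
\[
I_t=\frac2{Kn}\sum_{s<t}\rho_s\epsilon_s .
\]

\begin{lemma}\label{lem:rates}
With the notation of Lemma~\ref{lem:reduce}, the following hold for $\mu,A_0,A_1>0$.
\begin{enumerate}
\item[(a)] Suppose $Q:=\frac{\bar\rho r^2}{20}\sqrt{\frac{\mu T}{Kn}}\ge e$, and take $\rho_t=\bar\rho\,Q^{t/T-1}$. If $\Delta_t\ge\mu\,\E|\theta-\hat\theta_t|_2^2$ for all $t$, then
$\mathrm{Reg}\ge\frac12\sqrt{\mu KnT\ln Q}$.
\item[(b)] Take $\rho_t=\rho$, and suppose $r^3\le\frac{36A_0Kn}{A_1^2\rho^2T}$. If $\Delta_t\ge A_0r-A_1\E|\hat\theta_t|_1$ for all $t$, then $\mathrm{Reg}\ge\frac14\rho TA_0r$.
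\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $J_t=10/r^2+I_t$, $\Lambda=\ln Q\ge1$ and $\rho_0=\bar\rho/Q$. Then $\Delta_t\ge\mu/J_t$ and $\epsilon_t=\frac{Kn}{2\rho_t}(J_{t+1}-J_t)$. Summing by parts,
\[
\sum_{t=1}^T\frac{J_{t+1}-J_t}{\rho_t}
=\sum_{t=1}^TJ_t\Big(\frac1{\rho_{t-1}}-\frac1{\rho_t}\Big)+\frac{J_{T+1}}{\rho_T}-\frac{J_1}{\rho_0}
\ge\frac\Lambda T\sum_{t=1}^T\frac{J_t}{\rho_t}-\frac{10Q}{r^2\bar\rho},
\]
where we used $e^{\Lambda/T}-1\ge\Lambda/T$. By Lemma~\ref{lem:reduce} and the AM--GM inequality in each round,
\[
2\,\mathrm{Reg}\ge\sum_{t=1}^T\Big(\frac{Kn\Lambda}{2T}\frac{J_t}{\rho_t}+\mu\frac{\rho_t}{J_t}\Big)-\frac{5KnQ}{r^2\bar\rho}
\ge\sqrt{2\mu KnT\Lambda}-\tfrac14\sqrt{\mu KnT}\ge\sqrt{\mu KnT\Lambda}.
\]
(b) Let $N=\sum_t\epsilon_t$, so that $I_t\le2\rho N/(Kn)$. Using $N-z\sqrt N\ge-z^2/4$,
\[
2\,\mathrm{Reg}\ge N+\rho T\Big(A_0r-\frac{A_1r^2}6\sqrt{\frac{2\rho N}{Kn}}\Big)
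\ge\rho TA_0r-\frac{A_1^2\rho^3T^2r^4}{72Kn}\ge\tfrac12\rho TA_0r.\qedhere
\]
\end{proof}

We next compute $F_\theta$ for a margin loss $\phi$. Define the convex nondecreasing function $h(m)=\E\,\phi(-\tau m)$, and let
\[
f_z(u,v)=\frac{1+z}2h(u-v)+\frac{1-z}2h(u+v).
\]
Given $W$ and a rival $j=(a,\sigma)$, put $u_j=\frac12\langle w_1-w_j,e_0\rangle$ and $v_{j,i}=\frac\sigma2\langle w_j-w_1,e_i\rangle$. On a probe, the score of label $1$ minus that of $j$ is $\tau(u_j-\sigma\xi v_{j,i})$. The multiclass margin is at most any pairwise margin, so
\begin{equation}\label{eq:pair}
F_\theta(W)\ge\frac1{2n}\sum_{j=(a,\sigma)}\sum_{i}\Big[f_{\theta_{a,i}}(u_j,v_{j,i})+\frac\kappa2\,\E\,\phi\big(\tau(u_j-|v_{j,i}|)\big)\Big]+\kappa\,\phi\big(\min_ju_j/\lambda\big).
\end{equation}

For $u\in\R$ and $v\in\R^n$, let $U(u,v)$ have first row $2ue_0$ and row $(a,\sigma)$ equal to $2\sigma\sum_iv_{a,i}e_i$. A remaining row, if any, is zero. Its squared norm is $4u^2+8\|v\|^2$. Call $(u,v)$ \emph{admissible} if this is at most $B^2$ and $\tau(u-\|v\|_\infty)\ge1$ almost surely. In that case $U(u,v)$ has no loss on the filler or on probes with label $1$. Its expected loss in round $t$ is then exactly $\rho_t\tilde F_\theta(u,v)/2$, where
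\begin{equation}\label{eq:tilde}
\tilde F_\theta(u,v)=\frac1n\sum_cf_{\theta_c}(u,v_c)+\kappa\,\phi(u/\lambda).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
The upper bound is in Appendix~\ref{app:upper}. For the lower bound take
\[
\tau=1,\qquad V=\min\{1,B/(4\sqrt n)\},\qquad\lambda=1+V,\qquad\kappa=10,
\]
so that $\bar\rho=1/22$ and $nV^2\asymp D:=\min\{B^2,kd\}$. Since $\eta\le\frac18$, we have $\eta/2\le\omega\le2\eta/3$ and $\ell_\eta(m)\ge\frac23[1-m]_+$. For $m\ge-1$ we have $h(m)=(1+m)(1+\omega m)$. Hence $h'(3)\le\frac{10}3$ and $g:=h'(\lambda)\in[1,\frac83]$.

\emph{A bounding pair.} Take reals $u,v$. Let $v'$ be $v$ clipped to $[-V,V]$, and let $\delta=\max\{0,\lambda-u,1+|v|-u\}$. Then $u\pm v\ge\lambda\pm v'-\delta$ and $\lambda\pm v'\in[1,3]$. By monotonicity and convexity of $h$, for $|z|\le1$,
\[
f_z(u,v)\ge f_z(\lambda,v')-\tfrac{10}3\delta=h(\lambda)-(gzv'-\omega v'^2)-\tfrac{10}3\delta .
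\]
On the other hand, $\frac\kappa2\ell_\eta(u-|v|)+\kappa\ell_\eta(u/\lambda)\ge\frac{10}3\delta$, because $\lambda\le2$. Applying this to each term of \eqref{eq:pair} gives
\[
F_\theta(W)\ge H(\theta):=h(\lambda)-\frac1n\sum_c\Psi(\theta_c),\qquad\Psi(z)=\max_{|v|\le V}(gzv-\omega v^2).
\]
Moreover, $H(\theta)=\tilde F_\theta(\lambda,v)$ for the vector $v$ of maximizers. This point is admissible, since $\lambda-V=1$ and $16+8nV^2\le B^2$. So we may take $G=H$.

Put $Z=\eta^3V^4T/(Kn)\asymp\eta^3D^2T/(k^4d^3)$ and $Z_0=13000^4$.

\emph{Case $Z\ge Z_0$.} Take $r=\eta V/4$. For $|z|\le r$ the unconstrained maximizer $gz/(2\omega)$ lies in $[-V,V]$, so $\Psi(z)=g^2z^2/(4\omega)$. Since $\E\theta_c^2-\E\hat\theta_{t,c}^2=\E(\theta_c-\hat\theta_{t,c})^2$, we may use $\mu=1/(3\eta)$ in Lemma~\ref{lem:rates}(a). Then $Q=\sqrt Z/(7040\sqrt3)\ge Z^{1/4}\ge e$, and
\[
\mathrm{Reg}\gtrsim\sqrt{KnT\ln Z/\eta}\gtrsim\Gamma(D).
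\]

\emph{Case $Z<Z_0$.} We have $gV|z|-\omega V^2\le\Psi(z)\le gV|z|$. So whenever $r\ge4\eta V$,
\begin{equation}\label{eq:kink}
\Delta_t\ge\tfrac5{16}Vr-\tfrac16Vr-3V\,\E|\hat\theta_t|_1\ge\tfrac18Vr-3V\,\E|\hat\theta_t|_1 .
\end{equation}
Let $s=(Kn/(VT))^{1/3}$. Then $\eta V=Z^{1/3}s$. Also $s\le1$, because $V\ge n^{-1/2}$ and $T\ge k^3d^2$. Take $r=\min\{\frac12,4Z_0^{1/3}s\}$ and $\rho=(128Z_0)^{-1/2}$. Then $r\ge4\eta V$ and $r\ge s/2$. With $A_0=V/8$ and $A_1=3V$, the condition of Lemma~\ref{lem:rates}(b) is $r^3\le s^3/(2\rho^2)$, which holds. Therefore
\[
\mathrm{Reg}\gtrsim TVs=(KnV^2)^{1/3}T^{2/3}\gtrsim\Gamma(D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The bound $\rho_t\le\bar\rho$ means that $1-\rho_t\ge\frac12+\kappa\rho_t$. So on any probe $x$,
\[
(1-\rho_t)\max\{\ell(W_t,(x,1)),1-p_{t,1}\}\ge\tfrac12(1-p_{t,1})+\kappa\rho_t\,\ell(W_t,(x,1)).
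\]
Adding the losses on rival labels and on the anchor, the expected charge in round $t$ is at least $\frac12\epsilon_t+\frac12\rho_t\E F_\theta(W_t)$. The matrix $W_t$ is determined by the seed and the earlier observations, and $F_\theta$ is affine in $\theta$. Hence $\E F_\theta(W_t)=\E F_{\hat\theta_t}(W_t)\ge\E H(\hat\theta_t)$. The best competitor in hindsight has expected total loss at most $\frac12\sum_t\rho_t\E G(\theta)$. Subtracting gives the claim.
\end{proof}

\subsection{Arbitrary Margin Losses}
For a general loss, we use the anchor to place the optimum at a margin where the curvature is small compared with the squared slope.

\begin{lemma}\label{lem:local}
Let $\phi$ be a margin loss, let $h(m)=\E\,\phi(-\tau m)$ for some random $\tau\in[\frac12,1]$, and let $2<b<B/2$.
\begin{enumerate}
\item[(a)] If $h$ is $C^2$ near $b$ and $h''(b)>0$, then $R_T(\phi,B)\gtrsim k\sqrt{\frac{h'(b)^2}{h''(b)}\,dT\ln T}$ for all large $T$.
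\item[(b)] If $h$ is affine near $b$, then $\liminf_{T\to\infty}R_T(\phi,B)/T^{2/3}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,\infty)$ the slope of $m\mapsto\phi(-m)$ is at least $\phi(0)-\phi(1)\ge1$. So the slope of $h$ is at least $\frac12$ there. Write $h_1=h'(b)$ and $h_2=h''(b)$. Choose $m_0\in(0,1)$ at which $\phi$ has a subgradient $-s<0$, and set $\lambda=b/m_0$ and $\kappa=\lambda h_1/s$. Then $\kappa\phi(u/\lambda)\ge\kappa\phi(b/\lambda)-h_1(u-b)$ for all $u$, so
\begin{equation}\label{eq:tangent}
\tilde F_0(u,v)-\tilde F_0(b,0)\ge\frac1{2n}\sum_c\sum_\pm\big[h(u\pm v_c)-h(b)-h_1(u\pm v_c-b)\big]\ge0 .
\end{equation}

We also have $F_\theta(W)\ge\inf\tilde F_\theta$ for every $W$. To see this, drop the middle term of \eqref{eq:pair}, decrease every $u_j$ to $\min_ju_j$, and in each cell keep the better of the two values $v_{j,i}$. Finally, for small $\delta>0$ every point of the cube $\mathcal C=\{|u-b|\le\delta,\ \|v\|_\infty\le\delta\}$ is admissible.

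(a) Shrink $\delta$ so that $h'\ge h_1/2$ and $h''\le2h_2$ on $[b-3\delta,b+3\delta]$. Since $h_2>0$, \eqref{eq:tangent} shows that $(b,0)$ is the only minimizer of $\tilde F_0$. By compactness, for small $r$ and all $\theta\in[-r,r]^n$, the function $\tilde F_\theta$ is larger on the boundary of $\mathcal C$ than at its center. Being convex, it attains its global minimum in $\mathcal C$. Thus $H(\theta)=G(\theta)=\min\tilde F_\theta$ is a bounding pair.

Put $\varepsilon=h_1/(4h_2)$, and shrink $r$ so that $2r\varepsilon\le\delta$. Let $(u,v)\in\mathcal C$ minimize $\tilde F_{\hat\theta_t}$, and let $\zeta=\theta-\hat\theta_t$. When $|u-b|\le\delta$ and the second argument of $f$ lies in $[-2\delta,2\delta]$, we have $\partial_v^2f\le2h_2$ and $\partial_v\partial_zf\le-h_1/2$. Also $f$ is affine in $z$. Taylor's theorem in each cell gives
\[
H(\theta)\le\tilde F_\theta(u,v+\varepsilon\zeta)\le H(\hat\theta_t)+\langle w,\zeta\rangle+\big(h_2\varepsilon^2-\tfrac12h_1\varepsilon\big)|\zeta|_2^2,
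\]
where the vector $w$ depends only on $\hat\theta_t$. The linear term has conditional mean zero. So $\Delta_t\ge\mu\,\E|\zeta|_2^2$ with $\mu=h_1^2/(16h_2)$. None of $r,\kappa,\mu$ depends on $T$, so $\ln Q\sim\frac12\ln T$ in Lemma~\ref{lem:rates}(a). This proves the claim.

(b) Shrink $\delta$ so that $h$ is affine on $[b-\delta,b+\delta]$, and let $F^*=\tilde F_0(b,0)>0$. Losses are nonnegative, so $F_\theta\ge(1-\|\theta\|_\infty)F_0$, and $F_0\ge F^*$ by \eqref{eq:tangent}. We may therefore take
\[
H(\theta)=F^*-nF^*|\theta|_1,\qquad G(\theta)=\tilde F_\theta(b,\delta\sign\theta)=F^*-h_1\delta|\theta|_1 .
\]
Apply Lemma~\ref{lem:rates}(b) with $A_0=5h_1\delta/16$, $A_1=nF^*$, $\rho=\bar\rho$ and the largest allowed $r$. For large $T$ this $r$ is proportional to $T^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\tau$ have a $C^\infty$ density $\varpi$ supported in $[\frac12,1]$. Then $h(m)=\frac1m\int\phi(-z)\varpi(z/m)\,dz$ is $C^\infty$ on $(0,\infty)$, whether or not $\phi$ is smooth. On the interval $[3,B/3]$, which has length at least $B/6$, the function $1/h'$ takes values in $(0,2]$. Its derivative is $-h''/h'^2$. By the mean value theorem, $h''/h'^2\le12/B$ at some point of the interval.

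If $h''$ vanishes on the whole interval, Lemma~\ref{lem:local}(b) gives more than is claimed. Otherwise, by continuity, the interval contains a point $b$ with $0<h''(b)/h'(b)^2\le12/B$, and Lemma~\ref{lem:local}(a) gives the first statement.

For $\ell_\eta$, take $\tau=1$ and $b=B/3$. Then $h'(b)\ge1+\eta B/3$ and $0<h''(b)\le2\eta$, so $h'(b)^2/h''(b)\gtrsim1/\eta+\eta B^2$. Lemma~\ref{lem:local}(a) gives the lower bound, and Appendix~\ref{app:upper} gives the upper bound.
\end{proof}

\section{Mistake Analysis of SOBA}\label{sec:soba}
The main theorem of BOZ compares $M_T=\sum_t\one[\tilde y_t\ne y_t]$ with $L_\eta(U)=\sum_t\ell_\eta(U,(x_t,y_t))$. Its factor $1/\eta$ cannot be necessary for all algorithms, given the bound of \citet{H20}. We show that it is necessary for all algorithms that share the design of SOBA.

Call a learner \emph{SOBA-like} with rate $\gamma\in(0,1]$ if it has two properties.
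\begin{enumerate}\itemsep0pt
\item With probability $\gamma$ it predicts uniformly. Otherwise it predicts the top-scoring label $\hat y_t$ of $W_t$, with ties broken in a fixed order.
\item $W_t$ is a deterministic function of $t$ and of the triples $(s,x_s,y_s)$ with $s<t$ and $\tilde y_s=y_s$.
\end{enumerate}
The update rule is otherwise arbitrary. The class contains SOBA, its diagonal version, and Algorithm~2 of BOZ with a deterministic oracle. The adversary below adapts to past predictions. The proofs of BOZ condition on the current example, so their upper bounds hold against it too.

\begin{theorem}\label{thm:soba}
Let $k\ge2$, $d\ge4$ and $\eta\in(0,1]$. For every SOBA-like learner with rate $\gamma$ and every $T$, there are an adaptive adversary and a fixed $U$ with $\|U\|_F\le\frac12$ such that
\[
\E[M_T-L_\eta(U)]\ge\frac{k^2d}{240\,\gamma\,\eta(2-\eta)}\ln\Big(1+\frac{\gamma\eta^2T}{2k^8d^3}\Big)-\frac{\gamma T}k .
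\]
\end{theorem}
\begin{proof}
In this proof $K=\lfloor k/2\rfloor$, and $2K$ of the labels are indexed by $(a,\sigma)\in[K]\times\{\pm1\}$. Choose orthogonal planes in $\R^d$, numbered $0,\dots,d'$, where $d'=\lfloor d/2\rfloor-1$. There are $n=Kd'$ cells $(a,i)\in[K]\times[d']$, and $kd/15\le n\le kd/4$. In plane $0$ take equally spaced unit vectors $o_1,\dots,o_K$, so that $\langle o_a,o_{a'}\rangle\le1-8/K^2$ for $a\ne a'$.

Draw $\theta$ from the density $\pi$ with $r=\eta/(k^3d)$. Let $P_{a,i}$ be the vector with coordinates $(r,\theta_{a,i})$ in plane $i$. With $\nu=2K^2r/\eta$, define $U$ by
\[
u_{(a,\sigma)}=\nu\,o_a+\frac\sigma\eta\sum_iP_{a,i},
\]
and let a remaining row be zero. Then $\|U\|_F^2\le(8K^5+4Kd')r^2/\eta^2\le\frac14$.

\emph{The adversary.} In round $t$ it draws a uniform cell $c=(a,i)$. By a fixed rule it picks a unit vector $z=(z_1,z_2)$ in plane $i$ orthogonal to the difference of rows $(a,+1)$ and $(a,-1)$ of $W_t$. These two labels have the same score difference on both instances $(o_a\pm z)/2$. So one of them, say $(a,\sigma)$, is the greedy label on neither instance. The adversary draws a sign $\xi$ with mean $\beta_t=\langle P_c,z\rangle$ and presents
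\[
x_t=\tfrac12(o_a+\sigma\xi z),\qquad y_t=(a,\sigma).
\]
Since $\hat y_t\ne y_t$, the learner is right with probability exactly $\gamma/k$, whatever came before. Hence $\E M_T=T-\gamma T/k$.

\emph{The loss of $U$.} We have $|\beta_t|\le\sqrt2r$. On $x_t$, the two labels of pair $a$ have scores $\nu/2\pm\xi\beta_t/(2\eta)\ge\nu/2-r/\eta\ge0$. Labels of other pairs have scores at most $\nu/2-7r/\eta$. So the margin of $U$ is $\xi\beta_t/\eta\in[-1,1]$, and its mean loss over $\xi$ is
\[
1-\frac2{2-\eta}\frac{\beta_t^2}\eta+\frac\eta{2-\eta}\frac{\beta_t^2}{\eta^2}=1-\frac{\beta_t^2}{\eta(2-\eta)} .
\]

\emph{The size of $\beta_t$.} Let $\tilde\theta\in[-r,r]$ minimize $|rz_1+\tilde\theta z_2|$. The vectors $(r,\theta_c)$ and $(r,\tilde\theta)$ have norm at most $\sqrt2r$, and their components along $z$ are at most $|\beta_t|$ in absolute value. Computing their determinant in an orthonormal basis containing $z$ gives $r|\theta_c-\tilde\theta|\le2\sqrt2r|\beta_t|$. That is, $\beta_t^2\ge(\theta_c-\tilde\theta)^2/8$.

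Let $Y$ list the cells and success indicators of the rounds before $t$, followed by the signs $\xi$ of the successful rounds. The cells and indicators can be drawn in advance, independently of $\theta$. Each listed sign has $(q')^2/(q(1-q))=z_2^2/(1-\beta_s^2)\le2$. So Lemma~\ref{lem:info} applies with $I=2\gamma(t-1)/(kn)$. The estimate $\tilde\theta$ depends only on $Y$ and the fresh cell $c$, so its mean squared error is at least that of the posterior mean. Therefore
\[
\sum_{t=1}^T\E\beta_t^2\ge\frac18\sum_{t=1}^T\frac1{10/r^2+2\gamma(t-1)/(kn)}\ge\frac{kn}{16\gamma}\ln\Big(1+\frac{\gamma r^2T}{5kn}\Big).
\]
The bounds on $n$ give the theorem on average over $\theta$, and hence for some fixed $\theta$.
\end{proof}

A competitor of norm at most $\frac12$ meets the condition of BOZ for every $\eta\le1$, and their Theorem~3 has leading term $\frac{k^2d}{\gamma\eta(2-\eta)}\ln T$. For fixed $k,d,\eta$, rates $\gamma\ge T^{-1/2}$ and large $T$, the first term above matches it up to an absolute constant.

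Theorem~\ref{thm:soba} also explains the gap between their two algorithms. Suppose a SOBA-like learner guarantees $\E[M_T-L_{1/2}(U)]\le Ck\sqrt{dT\ln T}$ for all $\|U\|_F\le1$, as SOBA does. It errs with probability at least $\gamma/2$ per round, even on a constant sequence with $L_{1/2}(U)=0$. So $\gamma\le2Ck\sqrt{d\ln T/T}$. The bound of Theorem~\ref{thm:soba} decreases in $\gamma$. Hence, for each fixed $\eta$ and as $T\to\infty$, the learner's worst-case excess over $L_\eta$ is at least
\[
\Big(\frac1{1920\,C\eta}-C-o(1)\Big)k\sqrt{dT\ln T}.
\]
Within this class, a learner tuned to one small $\eta$ can pay $1/\sqrt\eta$, whereas one that also keeps its guarantee at $\eta=\frac12$ must pay $1/\eta$.

\section{Discussion and Future Work}
For proper learners, the loss $\ell_{1/B}$ and the rate $k\sqrt{BdT\ln T}$ are an asymptotically optimal answer to the question of \citet{AR09} among all margin losses.

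The construction also bears on the first open question of BOZ, which asks for bounds that grow as the square root of the competitor's loss. In the proof of Theorem~\ref{thm:eta}, take $r=\frac12$ and $\rho=\sqrt{Kn/(VT)}$ with $T$ large. Then \eqref{eq:kink} and Lemma~\ref{lem:rates}(b) give regret at least $\rho TV/64$, while the competitor's expected loss is at most $2\rho T$. Both are of order $\sqrt T$, so no such bound holds for the regret of a proper learner.

Three questions remain.

1. Lemma~\ref{lem:reduce} needs $W_t$ to be chosen before $x_t$. What is the minimax regret of learners that choose their scores afterwards?

2. When $B^2$ is much larger than $kd$, Theorem~\ref{thm:eta} fixes the exponent of $T$ for the hinge loss but leaves a gap in $B$. Which side is tight?

3. Does Theorem~\ref{thm:all} extend to convex losses that are not functions of the margin?

\appendix
\section{Deferred Proofs of the Upper Bounds}\label{app:upper}
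The upper bounds combine known tools: the exp-concavity argument in Appendix~E of BOZ, and the exploration scheme used by \citet{AKZ22}.

Let $\mathcal A$ be a deterministic full-information algorithm on the ball of radius $B$. Suppose its regret after any $S$ examples is at most $\Phi(S)$, with $\Phi$ concave. With probability $1-\gamma$, play the current matrix of $\mathcal A$ and predict greedily. Otherwise play $W_t=0$, predict uniformly, and pass the example to $\mathcal A$ if the prediction is right.

Each example is passed with probability $\gamma/k$, independently of the past. So against any fixed $U$, the expected regret of the matrices of $\mathcal A$ on all rounds is $k/\gamma$ times their expected regret on the passed rounds. An exploration round costs $\ell_\eta(0)=1$. By Jensen's inequality,
\begin{equation}\label{eq:upper}
R_T(\ell_\eta,B)\le\gamma T+\frac k\gamma\,\Phi(\gamma T/k).
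\end{equation}
If a choice of $\gamma$ below exceeds one, the claimed bound exceeds $T$, and always playing $W_t=0$ attains it.

On the ball, margins are at least $-\sqrt2B$. On $[-\sqrt2B,1]$ we have $|\ell_\eta'|\le2+3\eta B$ and $\ell_\eta''\ge\eta$. So the loss has subgradients in $W$ of norm at most $L=\sqrt2(2+3\eta B)$. With $\alpha=\eta/(2+3\eta B)^2$, the function $e^{-\alpha\ell_\eta}$ is concave and nondecreasing on $[-\sqrt2B,1]$ and constant afterwards. The margin is concave in $W$, so the loss is $\alpha$-exp-concave on the ball.

Online gradient descent has $\Phi(S)=O(LB\sqrt S)$ \citep{Z03}. For $\eta\le1/B$ we have $L\asymp1$, and $\gamma=(kB^2/T)^{1/3}$ in \eqref{eq:upper} gives the first term of $\Gamma(B^2)$.

Now let $\eta>0$ and $\beta=\frac12\min\{\alpha,1/(8LB)\}$, so that $1/\beta\asymp\chi:=1/\eta+\eta B^2$. Online Newton Step, started at the origin with matrix $\epsilon I$, has regret at most
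\[
\frac{\beta\epsilon B^2}2+\frac1{2\beta}\ln\det\Big(I+\frac1\epsilon\sum_{s\le S}\nabla_s\nabla_s^\top\Big),
\]
where the $\nabla_s\in\R^{kd}$ are its subgradients \citep[proofs of Theorem~2 and Lemma~11]{HAK07}. Take $\epsilon=kd/(\beta B)^2$ and bound the determinant through the trace. This gives
\[
\Phi(S)=\frac{kd}{2\beta}\Big(1+\ln\Big(1+\frac{(\beta LB)^2S}{k^2d^2}\Big)\Big).
\]
Since $\beta LB\le1$, the choice $\gamma=k\sqrt{\chi d\ln T/T}$ proves the upper bound of Theorem~\ref{thm:all}.

For Theorem~\ref{thm:eta} we have $\beta\asymp\eta$ and $L\asymp1$. Put $Z=\eta^3B^4T/(k^4d^3)$, $\Lambda=\ln(2+Z)$ and $\gamma=k\sqrt{d\Lambda/(\eta T)}$. At $S=\gamma T/k$ the fraction inside the logarithm is $O(\sqrt{Z\Lambda})$, so $\Phi(S)\lesssim kd\Lambda/\eta$. Then \eqref{eq:upper} gives the second term of $\Gamma(B^2)$.

\section{Consequences for Newtron}\label{app:newtron}
Let $\ell_{\log}(W,(x,y))=\log_2\sum_je^{(Wx)_j-(Wx)_y}$, with the smoothing parameter absorbed into $B$. Appendix~D of BOZ observes that Newtron has regret $\tilde O(\sqrt T)$ for $B\le\frac18\ln T$, and that in this range the competitor's loss is always large. No proper learner can extend the range by more than a constant factor.

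\begin{theorem}
Let $k=3$ and $d=2$. If $T$ exceeds an absolute constant and $3\ln T\le B\le T$, then $R_T(\ell_{\log},B)\gtrsim B^{1/3}T^{2/3}$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:reduce} and~\ref{lem:rates} hold for every nonnegative loss. Here $K=n=1$. Take $\tau=1$, $\lambda=B/3$, $\kappa=(e+2)\lambda/2$, $\rho=1/(7\lambda)\le\bar\rho$ and $r=\frac12(\lambda/T)^{1/3}$. We use the identity
\[
\ell_{\log}(W,(x,j))=\ell_{\log}(W,(x,1))+\big((Wx)_1-(Wx)_j\big)/\ln2 .
\]
Let $u$ be the average of the two values $u_j$. The identity, together with convexity of the exponential on the anchor, gives
\[
F_0(W)\ge\big(u+\kappa\ln(1+2e^{-u/\lambda})\big)/\ln2 .
\]
By the choice of $\kappa$, the right side is smallest at $u=\lambda$, where its value $F^*$ is at most $4\lambda$. Since $F_\theta\ge(1-|\theta|)F_0$, we may take $H(\theta)=F^*-4\lambda|\theta|$.

The matrix $U(\lambda,\frac\lambda2\sign\theta)$ has squared norm at most $6\lambda^2\le B^2$. Its loss for label $1$ on a probe or the filler is at most $3e^{-\lambda/2}$. By the identity, its expected loss per round is at most $3e^{-\lambda/2}+\frac\rho2(F^*-\frac\lambda2|\theta|)$. So we may take
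\[
G(\theta)=F^*-\tfrac\lambda2|\theta|+42\lambda e^{-\lambda/2}.
\]
Since $e^{-\lambda/2}\le T^{-1/2}$, the last term is at most $\lambda r/32$ for large $T$. Hence $\Delta_t\ge\lambda r/8-4\lambda\,\E|\hat\theta_t|$. Lemma~\ref{lem:rates}(b) applies with $A_0=\lambda/8$ and $A_1=4\lambda$, and gives $\mathrm{Reg}\ge Tr/224$.
\end{proof}

\end{document}
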